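# Matrix completion with column manipulation: The price of convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider low-rank matrix completion when an adversary controls a fraction $\gamma$ of the columns, including the locations at which they are observed. Let $p$ be the observation probability, $r$ the rank and $\mu$ the incoherence. Chen, Xu, Caramanis and Sanghavi showed that trimming followed by nuclear norm and $\ell_{1,2}$ minimization succeeds for $\gamma\lesssim p/((\mu r)^{3/2}\log^3 n)$, and that no method succeeds for $\gamma\gtrsim p/(\mu r)$. They asked whether a tighter analysis closes this gap. We show that it cannot. The optimally tuned algorithm tolerates a fraction of exactly the order
$$\frac{p}{\mu r}\max\Big\{\sqrt p,\ \frac1{\sqrt{\mu r}}\Big\},$$
with no logarithmic factors. No convex function of the singular values, combined with any symmetric norm on the columns, does better. Over a polynomial range of $p$, no convex regularizer of any kind does better with the $\ell_{1,2}$ loss, even if it is intractable and designed for the given $(p,\mu,r)$.

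## 1 Introduction

Nuclear norm minimization recovers an incoherent low-rank matrix from a nearly minimal number of random entries [2, 3, 4]. With an added $\ell_{1,2}$ penalty, it recovers a fully observed matrix despite an order-optimal number of corrupted columns [5, 1]. In each of these problems, convex relaxation loses almost nothing.

The two difficulties occur together in collaborative filtering, where ratings are sparse and some users are dishonest. For this setting, Chen, Xu, Caramanis and Sanghavi [1] proposed *Manipulator Pursuit*, which trims heavily observed columns and then solves a convex program. Their guarantee misses their information-theoretic limit by a factor $\sqrt{\mu r}\log^3n$. Is this loss due to the proof, to the choice of norms, or to convexity?

We show that the logarithms are due to the proof. The factor $\sqrt{\mu r}$ is a real loss of the algorithm whenever $p\le1/(\mu r)$, and a polynomial loss remains when the nuclear norm is replaced by an arbitrary convex function.

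**Paper Organization.** Section 2 gives the model. Section 3 states the three theorems and then discusses related work. Sections 4–6 prove the theorems, with technical lemmas deferred to the appendices. Section 7 concludes.

### 1.1 A Motivating Attack

The following heuristic explains the loss. Suppose $p\le1/r$, and consider a niche of $m/r$ items liked by $n/r$ users. Any target item is rated by about $pn/r$ of these users, so outvoting them appears to require $pn/r$ manipulators.

A manipulator can, however, spend all of his $pm$ ratings on the niche and the target, as in the segment attack of [6]. Trimming does not affect him. The convex program then fits him as a user whose taste for the niche is $\sqrt r$ times the usual one, and his rating of the target counts for $\sqrt r$ votes. A smaller penalty on the residual would reduce his weight, but would also cause authentic users to be discarded.

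### 1.2 Main Contributions

1. We sharpen the guarantee for Manipulator Pursuit. The new guarantee allows the adversary to see the sampled entries, which confirms a conjecture in [1, Section 2.1.2].
2. We prove a matching converse for all tuning parameters, all spectral convex regularizers and all symmetric column norms. In particular, the exponent $3/2$ in [1] is exact.
3. For the $\ell_{1,2}$ loss and a polynomial range of $p$, we prove the same converse for all convex regularizers, with no symmetry assumption.

## 2 Problem Setup

Let $M=L_0+C_0\in\mathbb R^{m\times n}$. The matrix $C_0$ is supported on a set $I$ of at most $n_c\le n/2$ columns, and $L_0$ vanishes on those columns. Here $n$ counts all columns, which differs from the convention of [1] by at most a factor of two. We write
$$\gamma=n_c/n,\qquad \nu=\mu r,\qquad \ell=\log(m+n).$$

The spectral, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. The sum and the maximum of the Euclidean column norms are $\|\cdot\|_{1,2}$ and $\|\cdot\|_{\infty,2}$. The operators $\mathcal P_\Omega$ and $\mathcal P_I$ keep a set of entries or columns and zero out the rest. The letter $C$ denotes universal constants.

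### 2.1 Assumptions

**Assumption 1 (Incoherence).** The matrix $L_0$ is *admissible*. This means that its rank is at most $r$, and its compact SVD $U\Sigma V^\top$ satisfies $\|U^\top e_i\|_2^2\le\nu/m$ and $\|V^\top e_j\|_2^2\le\nu/n$ for all $i,j$.

**Assumption 2 (Sampling).** The entries of the columns $j\notin I$ are observed independently, with probabilities $p_j\ge p$.

The values and the observed locations on the columns in $I$ are arbitrary.

## 3 Main Results: Guarantees and Limits

We study the following family of algorithms. First, each column with more than $\lfloor\rho m\rfloor$ observed entries keeps a uniformly random subset of that size. Let $\hat\Omega$ be the set of retained entries, and let $\hat p=\min\{p,\rho\}$. Then solve
$$\min_L\ R(L)+\Phi\big(\mathcal P_{\hat\Omega}(M-L)\big),\qquad \Phi(X)=\sum_j\phi(Xe_j).\tag{1}$$
The regularizer $R:\mathbb R^{m\times n}\to\mathbb R$ is convex. The loss $\phi$ is a norm invariant under permutations and sign changes of the coordinates. The triple $(R,\phi,\rho)$ may depend on $m,n,n_c,p,\mu,r$, but not on the data. Manipulator Pursuit is the case $R=\|\cdot\|_*$, $\phi=\lambda\|\cdot\|_2$.

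As in [1], the algorithm *succeeds* if (1) has a minimizer, and every minimizer agrees with $L_0$ outside $I$ and has all its columns in the column space of $L_0$. It *tolerates* $n_c$ columns if it succeeds with probability at least $9/10$ on every fixed instance with $|I|\le n_c$. Our converses therefore use only adversaries that do not see the sample.

### 3.1 Sufficient Conditions for Recovery

**Theorem 1.** *There are universal constants $c_1,c_2,c_3>0$ for which the following holds. Suppose*
$$p\ge c_1\frac{\nu\ell^2}{\min\{m,n\}},\tag{2}$$
$$\gamma\le c_2\,\frac p\nu\max\{\sqrt p,\ \nu^{-1/2}\}.\tag{3}$$
*Take $\rho=p$ and $\lambda=c_3\sqrt{\nu/(pn)}$. With probability at least $1-(m+n)^{-5}$, Manipulator Pursuit succeeds simultaneously for all values and observed locations on the columns in $I$.*

Condition (3) improves on [1, Corollary 1] by a factor $\ell^3\max\{1,\sqrt{p\nu}\}$.

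### 3.2 Limits for Convex Programs

Both converses assume
$$\mu\ge8,\qquad \nu\le\min\{m,n\},\qquad \hat pm\ge\max\{r,4\}.\tag{4}$$
The last condition is mild, since completing a column of a rank-$r$ matrix requires $r$ entries. We call $R$ *spectral* if it depends only on the singular values.

**Theorem 2 (Spectral regularizers).** *Assume (4). If $R$ is spectral and $(R,\phi,\rho)$ tolerates $\gamma n$ columns, then*
$$\gamma\le C\,\frac p\nu\max\{\sqrt p,\ \nu^{-1/2}\}.$$

**Theorem 3 (All convex regularizers).** *There is a universal constant $c_4$ for which the following holds. Assume (4) and*
$$c_4\max\{\nu^{-2/3},\ r^{-2}\}\le p\le\frac1{c_4\ell^2}.\tag{5}$$
*If $R$ is any convex function and $(R,\lambda\|\cdot\|_2,\rho)$ tolerates $\gamma n$ columns, then*
$$\gamma\le C\,\frac{p^{3/2}}{\nu}.$$

Under (2), both bounds match Theorem 1 up to constants. Thus, in the range (5), the nuclear norm is an order-optimal convex regularizer for this problem.

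### 3.3 Robustness-Convexity Tradeoffs

The limit $p/\nu$ of [1, Theorem 2] can be approached outside the family (1) by the familiar device of subsampling [7]. Assume (2), and split the columns at random into groups of size about $C\nu\ell^2/p$. If $\gamma$ is a small multiple of $p/(\nu\ell^2)$, most groups contain no corrupted column. By the matrix Chernoff bound, such a group is likely to be incoherent and to span the column space of $L_0$. Completing each group and taking the most frequent column space then recovers that space, and with it the authentic columns.

The loss in Theorem 3 is therefore due to the form of the estimator. For example, take $m=n$, $\mu=8$, $r=\sqrt n$ and $p=c_4n^{-1/3}$. Voting tolerates order $n^{1/6}/\log^2n$ corrupted columns. With the $\ell_{1,2}$ loss, every convex regularizer is defeated by a *constant* number of them.

### 3.4 Connections to Prior Work and Innovation

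The model, the algorithm and the question come from [1]. At $p=1$, condition (3) has the order established for Outlier Pursuit [5]. Later work treats different settings. Zhang, Lin and Zhang [8] assume that the outliers are well spread and randomly sampled. Klopp, Lounici and Tsybakov [9] bound the estimation error under noise, and Cherapanamjeri, Gupta and Jain [10] treat entrywise corruption. We know of no earlier result that determines the worst-case tolerance of (1) with missing entries. For clean data, the logarithmic factor in (2) has since been reduced [11, 12, 13]; we do not optimize it.

Limits that apply to all convex penalties are known for noisy linear regression [14]. Traonmilin, Gribonval and Vaiter [15] prove that the nuclear norm is an optimal convex regularizer for criteria based on restricted isometry. Neither result concerns outliers. The sensitivity of convex losses to leverage points is classical in regression [16]. Here, however, the leverage of a corrupted column is chosen by the program, and we must show that no regularizer can keep it small.

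Two ingredients accomplish this. A *zigzag argument* shows that exact recovery forces $R$ to rise steeply when a few columns gain leverage. An *absorption inequality* shows that a convex function cannot rise this steeply along a long chain of nested faces of its subdifferential. Such chains underlie Nesterov's lexicographic derivatives [17]. Theorem 1 uses the oracle problem of [1, 5], the golfing scheme [3] with unequal batches as in [18], and a Sylvester equation for polar factors in the manner of Li [19].

## 4 Proof of Theorem 1

We eliminate the corrupted columns exactly. What remains is a slightly reweighted nuclear norm, for which a perturbed matrix completion certificate suffices.

### 4.1 Notation and Preliminaries

Within the space of matrices vanishing on $I$, let $T$ consist of those of the form $UX^\top+YV^\top$, and let $T^\perp$ be its orthogonal complement. The letter $Z$ always denotes a matrix supported on the columns in $I$. The next two lemmas are proved in Appendices A and B.

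**Lemma 1.** *Under (2), with probability at least $1-(m+n)^{-5}$, there is a set $\Omega'\subseteq\hat\Omega\cap([m]\times I^c)$ such that:*

*(a) $\mathcal P_{\Omega'}$ is injective on $T$;*

*(b) for every $W$ with $\|W\|_F\le\sqrt p/32$, some $Y$ supported on $\Omega'$ satisfies*
$$\mathcal P_TY=(U+W)V^\top,\qquad\|\mathcal P_{T^\perp}Y\|\le\tfrac12,\qquad\|Y\|_{\infty,2}\le C_0\sqrt{\nu/(pn)},$$
*where $C_0$ is universal.*

**Lemma 2.** *Let $H$ be supported on the columns in $I$, with $\|H\|\le1$. Put $\Gamma=(\mathrm{Id}-HH^\top)^{1/2}$.*

*(a) For every $L$ vanishing on $I$,*
$$\inf_Z\{\|L+Z\|_*-\langle H,Z\rangle\}=\|\Gamma L\|_*=\operatorname{tr}\big[(L^\top L-L^\top HH^\top L)^{1/2}\big].\tag{6}$$

*(b) If $\|H\|\le1/2$, there is $W$ with $\|W\|_F\le3\|HH^\top U\|_F$ such that, for all $\Delta$ vanishing on $I$,*
$$\|\Gamma(L_0+\Delta)\|_*\ge\|\Gamma L_0\|_*+\langle(U+W)V^\top,\Delta\rangle+\tfrac34\|\mathcal P_{T^\perp}\Delta\|_*.$$

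### 4.2 Primal and Dual Construction

Set $c_3=2C_0$. Work on the event of Lemma 1, and fix any corruption. Let $\bar Z$ minimize (1) over matrices of the form $L_0+Z$. The optimality conditions give a matrix $H$, supported on the retained entries of the columns in $I$, such that

- $\|H\|_{\infty,2}\le\lambda$;
- $\langle H,C_0-\bar Z\rangle=\lambda\|\mathcal P_{\hat\Omega}(C_0-\bar Z)\|_{1,2}$;
- $\bar Z$ minimizes $\|L_0+Z\|_*-\langle H,Z\rangle$.

Each column of $H$ has at most $pm$ nonzero entries, so $\|U^\top He_j\|_2\le\lambda\min\{1,\sqrt{p\nu}\}$. If $c_2$ is small enough, (3) gives
$$\|H\|^2\le\lambda^2n_c\le\tfrac14,\qquad\|HH^\top U\|_F\le\lambda^2n_c\min\{1,\sqrt{p\nu}\}\le\frac{\sqrt p}{96}.$$
Take $W$ from Lemma 2(b), and then $Y$ from Lemma 1(b).

### 4.3 Verification

By (6), the objective at $L_0+\bar Z$ equals $\|\Gamma L_0\|_*+\langle H,C_0\rangle$. Write a general matrix as $L_0+\Delta+Z$, with $\Delta$ vanishing on $I$. Its objective is at least
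$$\|\Gamma(L_0+\Delta)\|_*+\langle H,C_0\rangle+\lambda\|\mathcal P_{\Omega'}\Delta\|_{1,2}.$$
The excess over the value at $L_0+\bar Z$ is therefore at least
$$\langle Y-\mathcal P_{T^\perp}Y,\Delta\rangle+\tfrac34\|\mathcal P_{T^\perp}\Delta\|_*+\lambda\|\mathcal P_{\Omega'}\Delta\|_{1,2}\ \ge\ \tfrac14\|\mathcal P_{T^\perp}\Delta\|_*+\tfrac\lambda2\|\mathcal P_{\Omega'}\Delta\|_{1,2}.$$
By Lemma 1(a), this is positive unless $\Delta=0$. Every minimizer is thus of the form $L_0+Z$, where $Z$ attains the infimum in (6) for $L=L_0$.

Let $Z^\perp=(\mathrm{Id}-UU^\top)Z$, and replace $H$ by $H+\epsilon Z^\perp$ for a small $\epsilon>0$. The right side of (6) is unchanged, while the expression in braces at $Z$ drops by $\epsilon\|Z^\perp\|_F^2$. Hence $Z^\perp=0$. ∎

## 5 Proof of Theorem 2

We first translate tolerance into two properties of a partial conjugate of $R$. A matrix with small entries then bounds the slope of $R$, and a block-diagonal matrix supplies the attack.

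### 5.1 Notation and Preliminaries

Assume $n_c\ge1$, take $p_j\equiv p$, and let $I$ be the last $n_c$ columns. Each authentic entry is retained with probability at most $\hat p$. Put
$$d=\lfloor\hat pm/4\rfloor\ge\hat pm/8,\qquad s=\lceil n/\nu\rceil,\qquad A=\{2,\dots,d+1\},\qquad S=\{1\}\cup A.$$
By (4), $rs\le n/4$. The corrupted columns will be observed exactly on the rows in $S$, so they are not trimmed.

Let $\beta=\phi(\mathbf 1_A)$ and $\tau=\phi(e_1)$. Averaging over signed permutations gives $\phi(x)\ge\tau|x_1|$ and $\phi(x)\ge\frac\beta d\sum_{i\in A}|x_i|$. Thus $\tau e_1$ and $\frac\beta d\mathbf 1_A$ lie in the dual unit ball of $\phi$.

Averaging over subsets of size $d$ gives $\phi(\mathbf 1_E)\le\beta(1+|E|/d)$ for every set $E$. If $\hat\Omega_j$ is the retained set of an authentic column, it follows that
$$\mathbb E\,\phi(\mathcal P_{\hat\Omega_j}x)\le9\beta\|x\|_\infty.\tag{7}$$

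For $L$ vanishing on $I$, define
$$\bar\Phi(L)=\mathbb E\,\Phi(\mathcal P_{\hat\Omega}L),\qquad G(L,H)=\sup_Z\{\langle H,Z\rangle-R(L+Z)\}.$$
Let $\mathcal D$ be the set of matrices supported on $S\times I$ whose columns lie in the dual unit ball.

**Lemma 3.** *Let $L$ and $L'$ vanish on $I$, with $L$ admissible. For $H\in\mathcal D$:*

*(a) $G(L',H)\le G(L,H)+2\bar\Phi(L-L')<\infty$;*

*(b) $G(L,H)$ depends on $H$ only through $L^\top H$.*

*Proof.* Given $Z'$, run the algorithm with $L_0=L$ and $C_0=Z'$. By Markov's inequality, there is a successful outcome with $\Phi(\mathcal P_{\hat\Omega}(L-L'))\le2\bar\Phi(L-L')$. Compare a minimizer $L+Z$ with the competitor $L'+Z'$. The loss at $L+Z$ is at least $\langle H,Z'-Z\rangle$, so
$$R(L+Z)+\langle H,Z'-Z\rangle\le R(L'+Z')+2\bar\Phi(L-L').$$
Let $G^\circ$ be defined like $G$, with the columns of $Z$ restricted to the column space of $L$. Taking the supremum over $Z'$ gives
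$$G(L',H)\le G^\circ(L,H)+2\bar\Phi(L-L').$$
The case $L=0$ shows that $G$ is finite. The case $L'=L$ shows that $G(L,H)=G^\circ(L,H)$. Both claims follow. ∎

The matrices $L+Z$ and $L-Z$ have the same singular values, so convexity gives $G(L,0)=-R(L)$.

### 5.2 The Slope of the Regularizer

Let $g(t)$ be the value of $R$ at singular values $(1,\dots,1,|t|)$, with $r-1$ ones. The function $g$ is even and convex.

Let $O$ be an $r\times r$ orthogonal matrix with entries at most $\sqrt{2/r}$ in absolute value, such as the discrete cosine matrix. With $m_0=\lfloor m/r\rfloor$, pad $O\otimes\mathbf 1_{m_0}\mathbf 1_s^\top/\sqrt{m_0s}$ with zeros to obtain an $m\times n$ matrix $L$. It is admissible, has $r$ unit singular values, and satisfies $\|L\|_\infty\le2/\sqrt{ms}$. By (7), $\bar\Phi(L)\le18\beta r\sqrt{s/m}$.

The vector $(1-t/r)\mathbf 1_r$ is an average of permutations of $(1,\dots,1,1-t)$. For $t\in[0,1]$, Lemma 3(a) with $H=0$ therefore gives
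$$g(1)-g(1-t)\le R(L)-R\big((1-t/r)L\big)\le\kappa t,\qquad\kappa:=36\beta\sqrt{s/m}.$$
By convexity and evenness, $g$ is $\kappa$-Lipschitz on $[0,1]$.

### 5.3 The Attack

Let $b_0=\lceil2m/\nu\rceil$ and $b=\max\{d,b_0\}$. Let $u$ and $v$ be the normalized indicator vectors of $\{2,\dots,b+1\}$ and $[s]$. Define
$$X=\tfrac12uv^\top+\sum_{k=2}^ru_kv_k^\top,$$
where $u_k$ and $v_k$ are normalized indicators of further disjoint blocks of $b_0$ rows and $s$ columns. By (4), these blocks can avoid row 1 and the columns in $I$. The matrix $X$ is admissible, and its row leverages are at most $\nu/(2m)$. Put
$$h=\frac\beta{2d}\mathbf 1_A,\qquad y=\langle h,u\rangle=\frac\beta{2\sqrt b}.$$

We now move $H$ from $0$ to $h\mathbf 1_I^\top$ along a zigzag path. For a large integer $N$, set $t=2/(\tau N)$ and
$$X'=(\mathrm{Id}+te_1h^\top)X,\qquad H_\alpha=\frac\alpha Nh\mathbf 1_I^\top,\qquad H'_\alpha=H_\alpha+\frac\tau2e_1\mathbf 1_I^\top\qquad(0\le\alpha\le N).$$
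The matrix $X'$ is admissible when $N$ is large, and $H_\alpha,H_\alpha'\in\mathcal D$. Since $X^\top e_1=0$ and $h_1=0$,
$$X^\top H'_\alpha=X^\top H_\alpha,\qquad X'^\top H'_\alpha=X'^\top H_{\alpha+1}.$$
The matrices $X$ and $X'$ differ only in row 1, so
$$\delta:=2\bar\Phi(X'-X)\le2t\tau p\|X^\top h\|_1=2py\sqrt s/N.$$
Applying the two parts of Lemma 3 alternately,
$$G(X,H_{\alpha+1})\le G(X',H_{\alpha+1})+\delta=G(X',H'_\alpha)+\delta\le G(X,H'_\alpha)+2\delta=G(X,H_\alpha)+2\delta.$$
Summing over $\alpha$ gives $G(X,h\mathbf 1_I^\top)\le-R(X)+4py\sqrt s$.

Test this inequality with $Z=au\mathbf 1_I^\top$, where $a=\min\{y/(2\kappa),(2n_c)^{-1/2}\}$. Adding $Z$ changes the singular value $1/2$ to $\sqrt{1/4+a^2n_c}\le1/2+a^2n_c\le1$. Hence
$$ayn_c-\kappa a^2n_c\le4py\sqrt s,$$
which implies $an_c\le8p\sqrt s$. Substituting the two possible values of $a$,
$$n_c\le\max\big\{1152\,ps\sqrt{b/m},\ 128\,p^2s\big\}.$$
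The theorem follows because $s\le2n/\nu$ and $b/m\le\max\{p,3/\nu\}$. ∎

**Remark.** The column-space part of success was used only for finiteness and for Lemma 3(b). For Manipulator Pursuit with $\lambda^2n_c\le1$, both follow from (6). This covers all values of $\lambda$ allowed in [1, Theorem 1]. For those values, the failure occurs on the authentic columns themselves.

## 6 Proof of Theorem 3

A general $R$ may rise sharply as soon as a matrix stops being incoherent, so the last step of Section 5 is unavailable. We instead examine $R$ along a random chain of about $p^{-1/2}$ rank-one matrices, each infinitesimal compared with the previous one. Section 6.3 finds a level at which the average rise is small. Section 6.4 shows that tolerance forces it to be large.

### 6.1 Notation and Preliminaries

Take $p_j\equiv p$, and set
$$K=2\lceil p^{-1/2}\rceil,\qquad d=\lfloor\hat pm/4\rfloor,\qquad b=\lfloor pm/2\rfloor,\qquad s=\lceil100Kn/\nu\rceil.$$
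If $c_4$ is large, (4) and (5) give
$$12\ell\le K\le\min\{r,\ d/16,\ p\nu/128\},\qquad s\le n,\qquad b\ge2d,\qquad\hat pb/d\le4p.\tag{8}$$

We will show that every tolerated $n_c$ with $1\le n_c\le s/2$ satisfies
$$n_c\le640^2p^2s.\tag{9}$$
The right side is less than $\lfloor s/2\rfloor$, and tolerance is monotone in $n_c$. So (9) holds for every tolerated $n_c$. This proves the theorem, because $s\le Cp^{-1/2}n/\nu$.

Let $B=\{2,\dots,b+1\}$ and $J=[s]$. Draw the following objects independently:

- standard Gaussian vectors $u_1,\dots,u_K$ supported on $B$ and $v_1,\dots,v_K$ supported on $J$, which form the columns of $\mathsf U$ and $\mathsf V$;
- a uniform vector $\xi\in\{0,\pm1\}^J$ with exactly $n_c$ nonzero entries, whose support is $I$;
- a uniform row index $i\in B$.

Let $A$ be the first $d$ elements of $B\setminus\{i\}$. The corrupted columns will be observed on $S=\{1,i\}\cup A$, so they are not trimmed. Write $X_k=u_kv_k^\top$, and write $v_k^\circ$ for $v_k$ with the coordinates in $I$ set to zero.

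Let $\mathcal E$ be the event that all rows of $\mathsf U$ and $\mathsf V$ have norm at most $2\sqrt K$ and
$$\|\mathsf U\|\le2\sqrt b,\qquad\sigma_{\min}(\mathsf U)\ge\tfrac12\sqrt b,\qquad\sigma_{\min}(\mathsf U_A)\ge\tfrac12\sqrt d,\qquad\sigma_{\min}(\mathsf V_{J\setminus I})\ge\tfrac12\sqrt s,$$
where subscripts select rows. A row violates its bound with probability at most $e^{-K/2}$. For an $N\times K$ Gaussian matrix, each of the bounds $\sigma_{\min}\ge\sqrt N-2\sqrt K$ and $\sigma_{\max}\le\sqrt N+2\sqrt K$ fails with at most the same probability [20]. Thus $\mathbb P(\mathcal E^c)\le(m+n)^{-4}$.

On $\mathcal E$, the span of the $u_k$ has leverages at most $16K/b\le\nu/(2m)$. The spans of the $v_k$ and of the $v_k^\circ$ have leverages at most $16K/s\le\nu/n$. All linear combinations of the $X_k$ are therefore admissible, as are all linear combinations of the $u_kv_k^{\circ\top}$. This remains true after a small perturbation of $\mathsf U$.

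Finally, define nested compact convex sets and their support functions by
$$F_0=\partial R(0),\qquad F_k=\operatorname*{arg\,max}_{Q\in F_{k-1}}\langle Q,X_k\rangle,\qquad R_k(X)=\max_{Q\in F_k}\langle Q,X\rangle.$$
Thus $F_k$ is the set of lexicographic maximizers of $(\langle Q,X_1\rangle,\dots,\langle Q,X_k\rangle)$ over $F_0$. Each $R_k$ is a directional derivative of $R_{k-1}$, hence measurable, and all the $R_k$ share one Lipschitz constant.

Put $\kappa_k=\mathbb ER_k(X_{k+1})$. Since $R_k\le R_{k-1}$, and $X_{k+1}$ is symmetric and independent of its predecessors,
$$\kappa_0\ge\kappa_1\ge\dots\ge\kappa_{K-1}\ge0.$$

### 6.2 Certificates and Absorption

The first lemma extracts dual certificates from tolerance. The second uses only convexity. They are proved in Appendices C and D.

**Lemma 4 (Certificates).** *Fix $I$ with $|I|\le n_c$ and $S$ with $|S|\le\rho m$. Let $H$ be supported on $S\times I$, with $\|He_j\|_2=\lambda$ for all $j\in I$. Let $L_1,\dots,L_k$ vanish on $I$, and suppose all their linear combinations are admissible. Put*
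$$\mathcal F=\{Q\in F_0:\ L_j^\top\mathcal P_IQ=L_j^\top H\text{ for all }j\le k\}.$$
*With probability at least $4/5$ over $\hat\Omega$, some lexicographic maximizer $Q$ of $(\langle Q,L_1\rangle,\dots,\langle Q,L_k\rangle)$ over $\mathcal F$ is supported on $\hat\Omega$ and satisfies $\mathcal P_IQ=H$ and $\|Q\|_{\infty,2}\le\lambda$.*

**Lemma 5 (Absorption).** *Let $(\tilde u,\tilde v)\in\mathbb R^B\times\mathbb R^J$ have finite moments of all orders and be independent of $(u_j,v_j)_{j\le k}$, where $k\ge1$. Suppose $\mathbb E\tilde u\tilde u^\top=\sigma_1^2\mathrm{Id}$, $\mathbb E\tilde v\tilde v^\top=\sigma_2^2\mathrm{Id}$ and $\mathbb E\tilde u\tilde v^\top=0$. Then*
$$\mathbb ER_k(\tilde u\tilde v^\top)\le\sigma_1\sigma_2\,\kappa_{k-1}.$$

### 6.3 Choice of a Level

On $\mathcal E$, apply Lemma 4 to $X_1,\dots,X_K$ with no corrupted columns. Average the resulting certificates over the outcomes for which they exist, to obtain $Q^0\in F_K$. For every $x$ and $j$,
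$$\langle Q^0e_j,x\rangle\le\tfrac54\lambda\,\mathbb E\|\mathcal P_{\hat\Omega_j}x\|_2\le\omega\|x\|_2,\qquad\omega:=2\lambda\sqrt{\hat p}.$$
Thus $\|Q^0\|_{\infty,2}\le\omega$, and on $\mathcal E$ we have
$$\sum_{k=1}^KR_{k-1}(X_k)=\Big\langle Q^0,\sum_kX_k\Big\rangle\le\omega\Big\|\sum_kX_k\Big\|_{1,2}.$$
The last norm has expectation at most $s\sqrt{bK}$.

The same averaging shows that $R_0\le\omega s\sqrt b$ on rank-one sign matrices supported on $B\times J$, since these are admissible. By convexity, we always have
$$R_{k-1}(X_k)\le R_0(X_k)\le\omega s\sqrt b\,\|u_k\|_\infty\|v_k\|_\infty.$$
By Cauchy–Schwarz, $\mathbb E[\mathbf 1_{\mathcal E^c}\|u_k\|_\infty\|v_k\|_\infty]\le\sqrt{bs}\,(m+n)^{-2}\le1/K$. Combining the two cases gives $\sum_{k<K}\kappa_k\le2\omega s\sqrt{bK}$.

By monotonicity, $\kappa_{K/2-1}\le\bar\kappa:=8\lambda s\sqrt{\hat pb/K}$. The remaining $K/2$ decrements sum to at most $\bar\kappa$. We can therefore fix a nonrandom $k\in[K/2,K-1]$ with
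$$\kappa_{k-1}\le\bar\kappa,\qquad\kappa_{k-1}-\kappa_k\le2\bar\kappa/K.$$

Write $u=u_{k+1}$, $v=v_{k+1}$, $v^\circ=v_{k+1}^\circ$ and $a=\sqrt{s/(Kn_c)}$. The rise of the regularizer when the columns in $I$ gain leverage is
$$D=\tfrac12\sum_\pm R_k\big(u(v\pm a\xi)^\top\big)-R_k(uv^\top)\ge0.$$
The vectors $v\pm a\xi$ have covariance $(1+1/K)\mathrm{Id}$, so Lemma 5 gives
$$\mathbb ED\le\sqrt{1+1/K}\,\kappa_{k-1}-\kappa_k\le3\bar\kappa/K.\tag{10}$$

Next we measure how strongly the authentic observations can resist a change in row $i$. Define
$$z_j=v_j^\circ\,\mathbf 1\{(i,j)\in\hat\Omega\},\qquad w=R_k(e_iz^\top)+R_k(-e_iz^\top)\ge0,\qquad\Lambda=2\,\mathbb E[w\mid\mathsf U,\mathsf V,\xi,i].$$
On $B$ we have $\mathbb Ee_ie_i^\top=\mathrm{Id}/b$. On $J$ we have $\mathbb Ezz^\top=\sigma^2\mathrm{Id}$ with $\sigma^2\le\hat p$. Also $\mathbb Ee_iz^\top=0$. Lemma 5 gives
$$\mathbb E\Lambda\le4\sqrt{\hat p/b}\,\bar\kappa\le32\lambda ps/\sqrt K.\tag{11}$$

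### 6.4 Dual Construction

**Proposition 1.** *Let $\theta=\lambda\sqrt d/8$. On $\mathcal E$ we have $D\ge\theta\,(an_c-4\Lambda/\lambda)$.*

*Proof.* Fix $\mathsf U,\mathsf V,\xi,i$ in $\mathcal E$. For $x\in\mathbb R^K$, let $\iota(x)$ be the shortest vector supported on $A$ with $\mathsf U^\top\iota(x)=x$. Then $\|\iota(x)\|_2\le2\|x\|_2/\sqrt d$. Applying $\iota$ column by column where needed, define
$$H^0=\iota(\mathsf U^\top\mathcal P_IQ^0),\qquad h=\iota(\theta e_{k+1}),\qquad f=\tfrac\lambda4\big(e_i-\iota(\mathsf U^\top e_i)\big).$$
By (8), and since $p$ is small,
$$\|H^0\|_{\infty,2}\le16\lambda\sqrt p\le\lambda/4,\qquad\|h\|_2\le\lambda/4,\qquad\|f\|_2\le\lambda/2.$$
Also $\mathsf U^\top f=0$ and $f_i=\lambda/4$.

For a large integer $N$ and $0\le\alpha\le N$, put
$$H_\alpha=H^0+\frac\alpha Nh\xi^\top,\qquad H'_\alpha=H_\alpha+f\xi^\top.$$
Their columns have norm at most $\lambda$. Fill in row 1 of each matrix so that its columns in $I$ have norm exactly $\lambda$. This does not affect inner products with vectors supported on $B$.

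Let $t=4\theta/(\lambda N)$ and $u'=u+te_i$. By construction,
$$x^\top H'_\alpha=x^\top H_\alpha\quad\text{for }x\in\{u_1,\dots,u_k,u\},\tag{12}$$
$$x^\top H'_\alpha=x^\top H_{\alpha+1}\quad\text{for }x\in\{u_1,\dots,u_k,u'\}.\tag{13}$$

Starting from $Q_0=Q^0$, we construct $Q_\alpha\in F_k$ such that
$$\mathsf U^\top\mathcal P_IQ_\alpha=\mathsf U^\top H_\alpha,\qquad u^\top Q_{\alpha+1}v^\circ\ge u^\top Q_\alpha v^\circ-t\Lambda.\tag{14}$$
Let $L_j=u_jv_j^{\circ\top}$. Apply Lemma 4 twice: to $(L_1,\dots,L_k,uv^{\circ\top})$ with $H'_\alpha$, and to $(L_1,\dots,L_k,u'v^{\circ\top})$ with $H_{\alpha+1}$. Each conclusion has probability at least $4/5$, and $w\le\Lambda$ has probability at least $1/2$. Hence all three hold for some $\hat\Omega$. Let $Q'$ and $Q''$ be the two certificates for this $\hat\Omega$.

By (12), $Q_\alpha$ is feasible in the first maximization, and $\langle Q'-Q_\alpha,X_j\rangle=\langle Q'-Q_\alpha,L_j\rangle$ for $j\le k$. So $Q'$ is lexicographically at least as good as $Q_\alpha$ for $X_1,\dots,X_k$. Since $Q_\alpha\in F_k$, these $k$ comparisons are ties. It follows that $Q'\in F_k$ and $u^\top Q'v^\circ\ge u^\top Q_\alpha v^\circ$.

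In the same way, (13) gives $Q''\in F_k$ and $u'^\top Q''v^\circ\ge u'^\top Q'v^\circ$. Both certificates are supported on $\hat\Omega$ and lie in $F_k$, so
$$e_i^\top(Q''-Q')v^\circ=\langle Q''-Q',e_iz^\top\rangle\le w\le\Lambda.$$
Therefore $Q_{\alpha+1}=Q''$ satisfies (14).

After $N$ steps we have
$$u^\top\mathcal P_IQ_N=u^\top\mathcal P_IQ^0+\theta\xi^\top,\qquad u^\top Q_Nv^\circ\ge u^\top Q^0v^\circ-4\theta\Lambda/\lambda.$$
Since $Q^0\in F_{k+1}$, we also have $u^\top Q^0v=R_k(uv^\top)$. Consequently,
$$R_k\big(u(v+a\xi)^\top\big)\ge u^\top Q_N(v+a\xi)\ge R_k(uv^\top)+a\,u^\top Q^0\xi+\theta\,\xi^\top v+\theta an_c-4\theta\Lambda/\lambda.$$
Repeat the construction with $-\xi$, which changes none of $I$, $Q^0$ and $\Lambda$. Averaging the two inequalities cancels the terms linear in $\xi$. ∎

### 6.5 Completing the Proof

Both $D$ and $\Lambda$ are nonnegative, and $\mathbb P(\mathcal E)\ge1/2$. Proposition 1, together with (8), (10) and (11), gives
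$$\frac12\sqrt{\frac{sn_c}K}=\frac{an_c}2\le\frac{\mathbb ED}\theta+\frac{4\,\mathbb E\Lambda}\lambda\le\frac s{\sqrt K}\Big(\frac{384\sqrt p}K+128p\Big)\le\frac{320\,ps}{\sqrt K}.$$
This is (9). ∎

## 7 Conclusion

We determined the tolerance of Manipulator Pursuit up to constants. It falls short of $p/(\mu r)$ by the factor $\min\{p^{-1/2},\sqrt{\mu r}\}$. Changing the loss or the spectral regularizer does not recover this factor. In the range (5), neither does any other convex regularizer with the $\ell_{1,2}$ loss.

We do not know the optimal convex tolerance for $p$ below that range, or when a general regularizer and a general loss are used together. The proof of Theorem 3 also uses that $r$ is an upper bound on the rank, since its instances have rank $O(p^{-1/2})$. Iterative and data-dependent reweighting schemes lie outside the family (1) and may avoid these limits.

## Appendices

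### A Proof of Lemma 1

Let $q=p/4$. In this appendix, "w.h.p." means with probability at least $1-C(m+n)^{-10}$.

Given its size, the retained set of an authentic column is uniform. List its elements in random order, followed by the other rows in random order, and keep the first $\mathrm{Bin}(m,q)$ items. This produces a Bernoulli($q$) set $\Omega'$. By Chernoff's bound, $\Omega'\subseteq\hat\Omega$ w.h.p.

Let $\|X\|_\diamond=\max\{\|X\|_{\infty,2},\|X^\top\|_{\infty,2}\}$. We use the following standard estimates [1, Lemmas 4 and 7–9; 4]. Let $\Theta$ be a Bernoulli($\pi$) subset of $[m]\times I^c$ with $\pi\ge C\nu\ell/\min\{m,n\}$. Put $\mathcal R=\pi^{-1}\mathcal P_\Theta$, fix $X\in T$, and let $X^+=X-\mathcal P_T\mathcal RX$. Then w.h.p.:

1. $\|\mathcal P_T\mathcal R\mathcal P_T-\mathcal P_T\|\le1/2$;
2. $\|\mathcal RX-X\|\le C\sqrt{\ell/\pi}\,\big(\sqrt{\ell/\pi}\|X\|_\infty+\|X\|_\diamond\big)$;
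3. $\|X^+\|_\infty\le\frac12\|X\|_\infty$;
4. $\|X^+\|_{\infty,2}\le\frac12\sqrt{\ell/\pi}\|X\|_\infty+\frac12\|X\|_{\infty,2}$, and likewise for $\|\cdot\|_\diamond$.

Bernstein's inequality for the squared column norms also gives, w.h.p.,
$$\|\mathcal RX\|_{\infty,2}\le C\pi^{-1/2}\big(\sqrt{\ell/\pi}\|X\|_\infty+\|X\|_{\infty,2}\big).$$
The first estimate, applied to $\Omega'$, proves (a).

*Golfing.* Let $k_0=\lceil10\ell\rceil$ and $q_k=\frac q2(2^{-k}+k_0^{-1})$ for $1\le k\le k_0$. Since $\sum_kq_k\le q$, we can realize independent Bernoulli($q_k$) sets inside $\Omega'$. By (2), the estimates above apply to their operators $\mathcal R_k$. Define
$$E_0=UV^\top,\qquad E_k=E_{k-1}-\mathcal P_T\mathcal R_kE_{k-1},\qquad Y_0=\sum_k\mathcal R_kE_{k-1}.$$
We have $\sqrt{\ell/q_k}\;\nu/\sqrt{mn}\le\sqrt{\nu/n}$, so induction gives
$$\|E_k\|_\infty\le\frac{2^{-k}\nu}{\sqrt{mn}},\qquad\|E_k\|_{\infty,2}\le\frac{k+1}{2^k}\sqrt{\frac\nu n},\qquad\|E_k\|_\diamond\le\frac{k+1}{2^k}\sqrt{\frac\nu{\min\{m,n\}}}.$$
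Summing over $k$, and using $q_k\ge q/(2k_0)$ and $q_k\ge2^{-k-1}q$ respectively,
$$\|\mathcal P_{T^\perp}Y_0\|\le\frac C{\sqrt{c_1}}\le\frac14,\qquad\|Y_0\|_{\infty,2}\le C\sqrt{\frac\nu{qn}}\sum_{k\ge1}k2^{-k/2}.$$
Moreover $\mathcal P_TY_0=UV^\top-E_{k_0}$, with $\|E_{k_0}\|_F\le2^{-k_0}\sqrt r\le(m+n)^{-6}$.

*Correction.* Given $E\in T$, solve $q^{-1}\mathcal P_T\mathcal P_{\Omega'}X=E$ for $X\in T$, and put $Y_E=q^{-1}\mathcal P_{\Omega'}X$. Then $\|X\|_F\le2\|E\|_F$ and
$$\|Y_E\|_F^2=q^{-1}\langle X,E\rangle\le2\|E\|_F^2/q.$$

Suppose now that $E=WV^\top$, and fix $j\notin I$. Let $U_j$ be $U$ with row $i$ set to zero whenever $(i,j)\notin\Omega'$. The first estimate, applied to matrices $Uxe_j^\top$, gives $U_j^\top U_j\succeq\frac q2\mathrm{Id}$. Since $U_j^\top Y_Ee_j=U^\top WV^\top e_j$, the projection of $Y_Ee_j$ onto the range of $U_j$ has norm at most $\sqrt{2/q}\,\|W\|_F\sqrt{\nu/n}$.

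The columns of $X-XVV^\top$ lie in the range of $U$. The remaining component of $Y_Ee_j$ therefore has norm at most $q^{-1}\|XVV^\top e_j\|_2\le2q^{-1}\|W\|_F\sqrt{\nu/n}$. Thus
$$\|Y_E\|_{\infty,2}\le4q^{-1}\|W\|_F\sqrt{\nu/n}.$$

Take $Y=Y_0+Y_{E_{k_0}}+Y_{WV^\top}$. Each correction has Frobenius norm at most $1/8$ and column norms at most $\sqrt{\nu/(pn)}$, which proves (b). A union bound over $O(\ell)$ events gives the stated probability, since (2) forces $m+n$ to be large when $c_1$ is large. ∎

### B Proof of Lemma 2

(a) By the minimax theorem, the infimum equals
$$\max\{\langle Q,L\rangle:\ \mathcal P_IQ=0,\ \|Q+H\|\le1\}.$$
The norm constraint says that $QQ^\top\preceq\Gamma^2$. Equivalently, $Q=\Gamma Q'$ with $\|Q'\|\le1$. The maximum is therefore $\|\Gamma L\|_*$.

(b) Let $\Theta=(U^\top\Gamma^2U)^{1/2}$. Write the polar decomposition $\Theta\Sigma=OS$, with $O$ orthogonal and $S\succ0$. Put $B=\Theta^{-1}O$, so that $\|B\|\le2/\sqrt3$. Then $\Gamma L_0=\tilde USV^\top$, where $\tilde U=\Gamma UB$ has orthonormal columns. The subgradient inequality for the nuclear norm gives
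$$\|\Gamma(L_0+\Delta)\|_*\ge\|\Gamma L_0\|_*+\langle\Gamma^2UBV^\top,\Delta\rangle+\|(\mathrm{Id}-\tilde U\tilde U^\top)\Gamma\Delta(\mathrm{Id}-VV^\top)\|_*.$$
For every $x$,
$$\|(\mathrm{Id}-\tilde U\tilde U^\top)\Gamma x\|_2=\min_y\|\Gamma(x-Uy)\|_2\ge\tfrac34\|(\mathrm{Id}-UU^\top)x\|_2.$$
The last nuclear norm is therefore at least $\frac34\|\mathcal P_{T^\perp}\Delta\|_*$.

It remains to bound $W=\Gamma^2UB-U=U(B-\mathrm{Id})-HH^\top UB$. From $BS=\Sigma$ and $\Sigma\Theta^2B=S$ we obtain
$$\Sigma(B-\mathrm{Id})+(B-\mathrm{Id})S=\Sigma\,U^\top HH^\top UB.$$
Use an eigenbasis of $\Sigma$ on the left and an eigenbasis of $S$ on the right. Each entry of $B-\mathrm{Id}$ is then the corresponding entry of $U^\top HH^\top UB$ times a number in $[0,1]$. Hence $\|W\|_F\le2\|B\|\,\|HH^\top U\|_F\le3\|HH^\top U\|_F$. ∎

### C Proof of Lemma 4

Let $\mathcal N(X)=\lambda\|\mathcal P_{\hat\Omega}X\|_{1,2}$. The set $\partial\mathcal N(H)$ consists of the matrices $Q$ supported on $\hat\Omega$ with $\mathcal P_IQ=H$ and $\|Q\|_{\infty,2}\le\lambda$. In particular, it contains $H$. Put $\mathcal C=F_0\cap\partial\mathcal N(H)$, a compact subset of $\mathcal F$.

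We show that, for every finite sequence in the span of $L_1,\dots,L_k$, the set $\mathcal C$ contains a lexicographic maximizer over $\mathcal F$ with probability at least $4/5$. We use the reverse Fatou lemma: if each event in a sequence has probability at least $\pi$, then infinitely many of them occur with probability at least $\pi$.

First consider a single matrix $L$. Run the algorithm with $L_0=\epsilon L$ and $C_0=H$, observed on $S\times I$. With probability at least $4/5$, it succeeds for $\epsilon=0$ and for infinitely many $\epsilon\in\{1,\frac12,\frac13,\dots\}$. Fix such an outcome, and let $\epsilon L+Z_\epsilon$ be corresponding minimizers. The convex objectives converge uniformly to one whose unique minimizer is $0$. Hence $Z_\epsilon\to0$.

Optimality gives a matrix $Q_\epsilon\in\partial R(\epsilon L+Z_\epsilon)\cap\partial\mathcal N(H-Z_\epsilon)$. For any $Q'\in\mathcal F$, monotonicity of the two subdifferentials yields
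$$\langle Q_\epsilon-Q',\epsilon L+Z_\epsilon\rangle\ge0,\qquad\langle H-Q_\epsilon,Z_\epsilon\rangle\ge0.$$
The columns of $Z_\epsilon$ lie in the column space of $L$, so $\langle Q',Z_\epsilon\rangle=\langle H,Z_\epsilon\rangle$. Adding the inequalities gives $\langle Q_\epsilon,L\rangle\ge\langle Q',L\rangle$. The $Q_\epsilon$ are bounded, and subdifferentials have closed graphs. Any limit point therefore lies in $\mathcal C$ and maximizes $\langle\cdot,L\rangle$ over $\mathcal F$.

Now use induction on the length. Given $(L'_1,\dots,L'_{j+1})$, apply the claim to $(L'_1,\dots,L'_{j-1},L'_j+tL'_{j+1})$ for $t=1,\frac12,\dots$. With probability at least $4/5$, we obtain maximizers $Q_t\in\mathcal C$ that converge to some $Q\in\mathcal C$ along a sequence $t\to0$.

Let $\mathcal F'$ be the compact set of lexicographic maximizers for the first $j-1$ matrices. By continuity, $Q$ maximizes $\langle\cdot,L'_j\rangle$ over $\mathcal F'$. If $Q'$ is another such maximizer, then
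$$t\langle Q_t-Q',L'_{j+1}\rangle\ge\langle Q'-Q_t,L'_j\rangle\ge0.$$
Dividing by $t$ and passing to the limit completes the induction. ∎

### D Proof of Lemma 5

By homogeneity, we may assume $\sigma_1=\sigma_2=1$. Condition on $(u_j,v_j)_{j<k}$. For every $Q\in F_k$ and $\delta>0$,
$$\tfrac12\sum_\pm R_{k-1}\big((u_k\pm\delta\tilde u)(v_k\pm\delta\tilde v)^\top\big)\ge\langle Q,X_k+\delta^2\tilde u\tilde v^\top\rangle=R_{k-1}(X_k)+\delta^2\langle Q,\tilde u\tilde v^\top\rangle,$$
where the two signs in each product agree. Define
$$\Psi(x,y)=\mathbb ER_{k-1}\big((u_k+x)(v_k+y)^\top\big).$$
Maximizing over $Q$ and taking expectations gives
$$\tfrac12\sum_\pm\mathbb E\Psi\big(\pm\delta(\tilde u,\tilde v)\big)\ge\Psi(0)+\delta^2\,\mathbb ER_k(\tilde u\tilde v^\top).\tag{15}$$

The function $\Psi$ is the Gaussian convolution of a function of quadratic growth. It is therefore smooth, with derivatives of polynomial growth. By Taylor's theorem and the moment assumptions, the left side of (15) equals
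$$\Psi(0)+\tfrac{\delta^2}2\operatorname{tr}\nabla^2\Psi(0)+O(\delta^3).$$
This expansion also holds when $(\tilde u,\tilde v)$ is standard Gaussian. In that case the left side of (15) is exactly $(1+\delta^2)\Psi(0)$, by homogeneity. Hence $\frac12\operatorname{tr}\nabla^2\Psi(0)=\Psi(0)$.

Letting $\delta\to0$ in (15) gives $\mathbb ER_k(\tilde u\tilde v^\top)\le\Psi(0)$. Removing the conditioning replaces $\Psi(0)$ by $\kappa_{k-1}$. ∎
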